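\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hO}{\widehat\Omega}

\title{Robust PCA on Arbitrary Matrices: Relative Error\\
in Polynomial Time with an Exact Corruption Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

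\begin{document}
\maketitle

\begin{abstract}
Robust PCA approximates a matrix by a rank-$k$ matrix plus a matrix with at
most $t$ nonzero entries in each row and column. The locations of these
entries are unknown, and the standard efficient algorithms require an
incoherent low-rank part. We give a deterministic algorithm that works on
every input. It returns a matrix of rank $O(kt/\varepsilon)$ and a sparse
matrix within the same budget $t$, with squared Frobenius error at most
$(1+\varepsilon)\OPT+\delta$. The number of arithmetic operations is
polynomial in the dimensions and logarithmic in the ratio of the input norm
to $\delta$, for all $k$, $t$ and $\varepsilon$. The algorithm descends a
log-determinant potential with row and column weights, and we prove an oracle
inequality at every point where the descent stops. It follows that any
rank-$k$ matrix can be recovered from adversarial corruptions and dense noise
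outside $O(kt)$ rows and columns, a count that is optimal up to a constant.
We also obtain an $O(t)$-approximation to the least rank reachable by editing
$t$ entries in each row and column of an integer matrix.

\medskip\noindent\textbf{Keywords:} Robust PCA; low-rank plus sparse
approximation; adversarial corruption; agnostic guarantees; matrix rigidity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data matrices often contain a few entries that are badly wrong, and one such
entry can change the leading principal components. Robust PCA addresses this
by fitting a low-rank matrix and a sparse matrix together. Its theory usually
assumes that the low-rank matrix is incoherent, so that no row or column has
much leverage. Unequal feature scales or a small group of unusual samples can
violate that assumption, and it concerns a matrix that the analyst never
observes.

We consider \textbf{robust PCA as an approximation problem on arbitrary
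inputs}. Let $\cS_t$ be the set of matrices with at most $t$ nonzero entries
in every row and column. Given $A\in\R^{n\times d}$, the benchmark is
\begin{equation}\label{eq:opt}
\OPT_{k,t}=\inf\bigl\{\|A-L-S\|_F^2:\ \rank L\le k,\ S\in\cS_t\bigr\}.
\end{equation}
The question is whether a polynomial-time algorithm can come within a factor
$1+\varepsilon$ of \eqref{eq:opt}, using a moderately larger rank and
\emph{no assumption on $A$}.

Recovery theorems for adversarial corruptions assume incoherence
\citep{csp11,hkz11,nns14}. Worst-case algorithms use other losses, enlarge
the corruption budget, or take time exponential in $k$
\citep{swz17,bkw17,cfg24}. Even when the corrupted locations are
\emph{given}, the polynomial-time guarantee of \citet{mmw21} is additive: it
uses rank $O(kt/\varepsilon)$ and loses an $\varepsilon$ fraction of the
squared norm of the uncorrupted data. They leave relative error as an open
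problem.

We answer the question affirmatively for \emph{unknown} locations, with a
\textbf{balanced descent algorithm} of rank $O(kt/\varepsilon)$. The
algorithm lowers the weights of rows and columns that have too much
influence, restores weights when it can, and selects corrupted entries by a
matching computation. Its output has rank $O(k/\varepsilon)$ apart from
$O(kt/\varepsilon)$ rows and columns that are copied from $A$.

\textbf{Novelty and technical challenges.}
The usual analysis shows that the difference between the fitted and the true
low-rank matrix cannot concentrate on a sparse set. This is false when the
true matrix is coherent. We make the \emph{fitted} subspaces incoherent by
reweighting, and regard the comparison matrix as adding $k$ arbitrary
directions to them. Separation then fails only on $O(kt)$ rows and columns,
however large the fitted rank is. Because this count does not involve the
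fitted rank, the same inequality can be used to bound that rank.

The exact budget creates a second difficulty. Every entry flagged by mistake
may displace a true corruption, and the algorithm has no spare entries. We
use matching duality to transfer the mass of missed corruptions to wrongly
flagged entries. The transfer forms a matrix of small spectral norm, so a
low-rank error cannot correlate strongly with it.

\textbf{Applicability and robustness.}
The results need no randomness in the corruption pattern, no bound on the
corruptions, and no spectral gap or condition number. The dense residual is
arbitrary. The price is the larger rank, which makes the guarantee
informative when $kt/\varepsilon$ is a small fraction of $\min\{n,d\}$. Our
universal constants are large and have not been optimized.

\textbf{Contributions.}
$\bullet$ We give a polynomial-time $(1+\varepsilon)$-approximation for
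\eqref{eq:opt} with rank $O(kt/\varepsilon)$ and no increase in $t$
(Theorem~\ref{thm:relative}).

$\bullet$ We prove stable recovery of every rank-$k$ matrix outside an
optimal number of rows and columns (Corollary~\ref{cor:recovery}).

$\bullet$ We derive exact decompositions for integer inputs, and weaker
guarantees when only the corruptions per row or their total number are
bounded (Section~\ref{sec:rigidity}).

\subsection{Related Work and Our Distinction}

\textbf{Robust PCA under Incoherence.}
\citet{clmw11} analyze a convex program for randomly located corruptions.
Deterministic patterns are treated by \citet{csp11}, \citet{hkz11} and
\citet{nns14}. The last of these recovers a $\mu$-incoherent $n\times n$
matrix when $t\lesssim n/(\mu k)$. \citet{anw12} assume a bound on the
entries of the low-rank part instead. \textbf{In contrast}, our comparison
matrix is unrestricted.

\textbf{Worst-Case Low-Rank Approximation.}
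\citet{gv18} prove that entrywise $\ell_0$ and $\ell_1$ approximation are
NP-hard already at rank one. \citet{swz17} give approximation algorithms for
the $\ell_1$ loss, whose value grows with the magnitude of the corruptions.
For the $\ell_0$ loss, \citet{bkw17} obtain rank $O(k\log n)$ with
$O(k^2\log n)$ times the optimal number of edits, and \citet{cfg24} give an
approximation scheme for fixed $k$. The $\ell_0$ loss does not accommodate
dense noise. \citet{rsw16}, \citet{mmw21} and \citet{wy24} study weighted
objectives in which the entries to be ignored are part of the input. Our
algorithm has to find those entries.

\textbf{Separation and Reweighting.}
Several ideas in our proof have earlier sources. \citet{cf24} show that a
difference of incoherent low-rank matrices is spread over many entries.
\citet{ccly26} combine this with a decomposition relative to fixed
subspaces, which charges ambient spectral noise only to the added
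directions. We use both techniques, with the fitted subspaces in the role of
the fixed ones. \citet{mmw21} observe that a low-rank matrix can concentrate
on a sparse set only in a few rows. \citet{clm15} reduce coherence by
reweighting a few rows, and Lemma~\ref{lem:separation} is a version of their
result relative to an already incoherent subspace. Our potential draws on the
log-determinant heuristic \citep{fhb03} and on radial isotropic scaling
\citep{forster02,hm13}. Setting aside a few rows and columns is also used in
matrix completion by \citet{kll23}.

\section{Problem Setup and Approximation Model}\label{sec:model}

For a matrix $M$ and a set $\Omega$ of positions, $M_\Omega$ agrees with $M$
on $\Omega$ and is zero elsewhere. A \emph{line} is a row or a column.

\subsection{Corruption Budgets}

It is useful to allow different budgets in the two directions. Fix integers
$t,u\ge1$. Let $\cF$ be the family of sets $\Omega\subseteq[n]\times[d]$ with
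at most $t$ positions in each row and at most $u$ in each column. Problem
\eqref{eq:opt} is the case $u=t$.

\subsection{Fits with Exceptional Rows and Columns}

A \emph{fit} is a tuple $f=(L,\Omega,I,J)$, where $L\in\R^{n\times d}$,
$\Omega\in\cF$, and $I\subseteq[n]$, $J\subseteq[d]$ are sets of exceptional
lines. Its error and size are
\[
\err_A(f)=\|(A-L)_{(I^c\times J^c)\setminus\Omega}\|_F^2,
\qquad
\size(f)=\rank L+\frac{|I|}{u}+\frac{|J|}{t}.
\]
We drop the subscript when the data matrix is $A$.

\textbf{From fits to decompositions.}
Let $L'$ equal $L$ on $I^c\times J^c$ and $A$ elsewhere, and let
$S'=(A-L')_\Omega$. Since $L'-L$ is supported on the exceptional lines,
\begin{equation}\label{eq:convert}
\|A-L'-S'\|_F^2=\err(f),\qquad
\rank L'\le\rank L+|I|+|J|\le\max\{t,u\}\size(f).
\end{equation}

\textbf{Comparison class.}
A fit is \emph{admissible} if at least one of the following holds:
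\begin{itemize}
\item[(a)] it has no exceptional lines;
\item[(b)] its set $\Omega$ has at most $t/2$ positions in each row and at
most $u/2$ in each column.
\end{itemize}
Case (a) contains every competitor in \eqref{eq:opt}. Case (b) is needed only
for Corollary~\ref{cor:budgets}.

\begin{remark}[Identifiability]\label{rem:ident}
Suppose $n,d\ge kt$. Let $A$ consist of $k$ diagonal $t\times t$ blocks with
all entries equal to $h$, padded with zeros. Both $(L,S)=(A,0)$ and
$(L,S)=(0,A)$ are exact decompositions, and covering the support of $A$
requires $kt$ lines. Hence, for any estimate, one of the two decompositions
leaves an entrywise error of at least $h/2$ after the removal of any set of
fewer than $kt/2$ lines. Here $h$ is arbitrary.
\end{remark}

\section{Approximation Method: Balanced Low-Rank Plus Sparse Descent}
\label{sec:method}

The method has one scale parameter $\lambda>0$. Throughout, set
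\[
\gamma=10^{-6},\qquad \alpha=\gamma/u,\qquad \beta=\gamma/t.
\]
We maintain weights $a_i,b_j\in\{1,\frac12,\frac14,\dots\}$, the weighted data
\begin{equation}\label{eq:weighted}
X=\lambda^{-1/2}\Diag(a)^{1/2}A\Diag(b)^{1/2},
\end{equation}
a flagged set $\hO\in\cF$, and a cleaned matrix $Y$ that equals $X$ outside
$\hO$.

\subsection{Weight and Support Updates}

Write $Y=H+R$, where $H=U\Sigma V^\top$ collects the singular components of
$Y$ with singular value greater than one. Let $r=\rank H$. Thus
$\|R\|_2\le1$, $U^\top R=0$ and $RV=0$. Define
\[
G=R+U\Sigma^{-1}V^\top,\qquad M=X-Y+G.
\]

\textbf{Weight update.}
The \emph{load} of row $i$ is $\|U_{i,:}\|_2^2+\|R_{i,:}\|_2^2$, and the load
of column $j$ is $\|V_{j,:}\|_2^2+\|R_{:,j}\|_2^2$. The \emph{level} of a
line is $\alpha$ for a row and $\beta$ for a column. A line is \emph{heavy}
if its load exceeds its level. It is \emph{light} if its weight is below one
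and its load is below a third of its level. We halve the weight of a heavy
line and double the weight of a light line.

\textbf{Support update.}
Choose $\Omega'\in\cF$ to maximize $\|M_{\Omega'}\|_F^2$, and replace $Y$ by
$X-M_{\Omega'}$. This is a projected gradient step for the spectral function
\[
F(Y)=\sum_l\phi\bigl(\sigma_l(Y)^2\bigr),\qquad
\phi(x)=\begin{cases}x,&0\le x\le1,\\ 1+\log x,&x>1,\end{cases}
\]
whose gradient is $2G$.

\subsection{Balanced Descent Algorithm}

Algorithm~\ref{alg:descent} repeats these updates until neither makes
sufficient progress. It does not take $k$ as an input.

\begin{algorithm}[h]
\caption{Balanced Descent}\label{alg:descent}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{n\times d}$; budgets $t,u$; scale $\lambda>0$.
\STATE Set all weights to one, $X\leftarrow\lambda^{-1/2}A$,
$Y\leftarrow X$, $\hO\leftarrow\emptyset$.
\LOOP
\STATE Compute $H,R,G,M$, the loads, and
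$\Omega'\in\arg\max_{\Omega\in\cF}\|M_\Omega\|_F^2$.
\IF{some line is heavy}
\STATE Halve its weight and divide that line of $X$ and $Y$ by $\sqrt2$.
\ELSIF{some line is light}
\STATE Double its weight and multiply that line of $X$ and $Y$ by $\sqrt2$.
\ELSIF{$\|M-M_{\Omega'}\|_F^2<\|G\|_F^2-1$}
\STATE $\hO\leftarrow\Omega'$;\quad $Y\leftarrow X-M_{\Omega'}$.
\ELSE
\STATE \textbf{return}
$\widehat f=(\sqrt\lambda H,\ \hO,\ \{i:a_i<1\},\ \{j:b_j<1\})$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity and Practical Considerations}

An iteration uses one SVD and one maximum-weight degree-constrained bipartite
matching. The matching can be computed in strongly polynomial time
\citep[Chapter~21]{schrijver03}. By Lemma~\ref{lem:termination}, the number
of iterations is
\[
O\Bigl(\max\{t,u\}\min\{n,d\}\bigl(1+\log_+(\|A\|_F^2/\lambda)\bigr)\Bigr).
\]
Running times refer to real arithmetic, with the SVD counted as a
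polynomial-time primitive. We do not give a finite-precision analysis.

\section{Theoretical Guarantees}\label{sec:theory}

All statements are deterministic and concern the actual output of the
algorithm.

\textbf{Notation.}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral,
Frobenius and nuclear norms, and $\lesssim$ for inequality up to a universal
constant. The integer $k$ is at least one. Put $c_0=\gamma/768$ and
$C_1=105/c_0$.

\textbf{Main deterministic bound.}
One inequality controls the error of the output, its size, and its distance
from any admissible competitor.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $\widehat f=(\widehat H,\hO,I,J)$ be the output of
Algorithm~\ref{alg:descent}. For every admissible fit
$f=(L,\Omega_0,I_0,J_0)$ and every $\kappa\ge\max\{1,\size(f)\}$, there is a
set $J_1\supseteq J_0$ of at most $\kappa t/\gamma$ columns such that
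\begin{equation}\label{eq:oracle}
\err(\widehat f)+c_0\lambda\size(\widehat f)
+\tfrac18\bigl\|(\widehat H-L)_{(I\cup I_0)^c\times(J\cup J_1)^c}\bigr\|_F^2
\le\err(f)+35\lambda\kappa .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. It uses only the stopping
conditions, so it does not depend on the order of the updates. The
coefficient of $\err(f)$ is exactly one, and a search over $\lambda$ gives
the main approximation result.

\begin{theorem}[Relative error with an exact budget]\label{thm:relative}
Given $A,k,t,u$, $\varepsilon\in(0,1]$ and $\delta>0$, a deterministic
algorithm finds a fit $\widehat f$ with
\[
\size(\widehat f)\le C_1k/\varepsilon,\qquad
\err(\widehat f)\le(1+\varepsilon)
\inf_{\substack{f\ \mathrm{admissible}\\ \size(f)\le k}}\err(f)+\delta,
\]
in time polynomial in $n,d,k,t,u$ and $\log_+(\|A\|_F^2/\delta)$. In
particular, for $u=t$ it finds $\widehat L,\widehat S$ with
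\[
\rank\widehat L\le C_1kt/\varepsilon,\qquad \widehat S\in\cS_t,\qquad
\|A-\widehat L-\widehat S\|_F^2\le(1+\varepsilon)\OPT_{k,t}+\delta.
\]
\end{theorem}

\begin{corollary}[Recovery without incoherence]\label{cor:recovery}
Let $A=L+S+E$, where $\rank L\le k$, $S\in\cS_t$ and $\|E\|_F\le\sigma$ for
some $\sigma>0$. Run Algorithm~\ref{alg:descent} with $u=t$ and
$\lambda=\sigma^2/k$. Then $\rank\widehat H\lesssim k$, and there are sets
$I',J'$ with
\[
|I'|+|J'|\lesssim kt,\qquad
\|(\widehat H-L)_{(I')^c\times(J')^c}\|_F\le17\sigma.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:consequences}. By
Remark~\ref{rem:ident}, no estimator can exclude fewer than order $kt$ lines
in the worst case. The algorithm outputs $I'$, but part of $J'$ depends on
$L$ and is not identified.

\textbf{Quantitative comparison.}
Incoherence-based recovery covers $t\lesssim n/(\mu k)$ for square matrices.
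Corollary~\ref{cor:recovery} recovers all but a small fraction of the lines
whenever $t\le cn/k$ for a small constant $c$, whatever the coherence. The
rank in Theorem~\ref{thm:relative} has the same order as that of
\citet{mmw21}, although the support is unknown and the error is relative.
Their result needs only a row budget, a case we treat with some loss below.

\section{Application to Matrix Rigidity and Other Corruption Budgets}
\label{sec:rigidity}

Matrix rigidity measures how far the rank can be reduced by editing entries
\citep{valiant77}. Its connection with robust PCA is discussed by
\citet{csp11} and \citet{ttv19}. In the regular version \citep{dl20}, the
edits are bounded in every row and column, and the quantity of interest is
\[
r_t(A)=\min\{\rank(A-S):S\in\cS_t\},
\]
where real edits are allowed. For integer inputs, the additive term $\delta$
can be removed from this problem.

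\begin{corollary}[Exact decomposition]\label{cor:exact}
Given an integer matrix $A$ and a budget $t$, one can find a rational
$\widehat S\in\cS_t$ with $\rank(A-\widehat S)\lesssim t\,r_t(A)$, in time
polynomial in $n,d,t$ and $\log_+\|A\|_F$.
\end{corollary}

\textbf{Other budgets.}
If each sample has at most $t$ corrupted features, a whole column may be
corrupted. If only the total number of corruptions is bounded, whole rows may
be corrupted as well. Admissible fits of type (b) cover both situations.

\begin{corollary}[Row budgets and total budgets]\label{cor:budgets}
In each case below, let $\OPT$ be the infimum of $\|A-L-S\|_F^2$ over
$\rank L\le k$ and the stated class of $S$. One can find
$\widehat L,\widehat S$ as follows, in time polynomial in $n,d$ and
$\log_+(\|A\|_F^2/\delta)$.

\textbf{(i)} For $S$ with at most $t$ nonzero entries per row, $\widehat S$
has $O(t)$ nonzero entries per row, and
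\[
\rank\widehat L\lesssim kt\log(2n),\qquad
\|A-\widehat L-\widehat S\|_F^2\lesssim\log(2n)\,\OPT+\delta.
\]

\textbf{(ii)} For $S$ with at most $s$ nonzero entries in total, $\widehat S$
has $O(s)$ nonzero entries, and
\[
\rank\widehat L\lesssim k+\sqrt{ks},\qquad
\|A-\widehat L-\widehat S\|_F^2\lesssim\OPT+\delta.
\]
\end{corollary}

The proofs are in Appendix~\ref{app:rigidity}.

\begin{remark}[Comparison with $\ell_0$ approximation]
On noiseless inputs, part (ii) is incomparable with \citet{bkw17}. Their rank
can be much smaller, while their number of edits grows by a factor polynomial
in $k$ and $\log n$. Ours grows by a universal constant, and the guarantee
persists under dense noise.
\end{remark}

\section{Conclusion}

Robust PCA with row and column budgets admits a polynomial-time
relative-error algorithm on every input, with the budget kept exactly and the
rank enlarged by $O(t/\varepsilon)$. The number of lines lost in recovery is
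optimal up to a constant. We have not shown that the factor $t$ in the output
rank, or the losses in Corollary~\ref{cor:budgets}, are necessary.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2012)]{anw12}
A.~Agarwal, S.~Negahban, and M.~J. Wainwright.
Noisy matrix decomposition via convex relaxation: Optimal rates in high
dimensions. \emph{Annals of Statistics}, 2012.

\bibitem[Bringmann et al.(2017)]{bkw17}
K.~Bringmann, P.~Kolev, and D.~P. Woodruff.
Approximation algorithms for $\ell_0$-low rank approximation.
\emph{NeurIPS}, 2017.

\bibitem[Cand\`es et al.(2011)]{clmw11}
E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright.
Robust principal component analysis? \emph{Journal of the ACM}, 2011.

\bibitem[Chai and Fan(2024)]{cf24}
J.~Chai and J.~Fan.
Structured matrix learning under arbitrary entrywise dependence and
estimation of Markov transition kernel. arXiv preprint, 2024.

\bibitem[Chandrasekaran et al.(2011)]{csp11}
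V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky.
Rank-sparsity incoherence for matrix decomposition.
\emph{SIAM Journal on Optimization}, 2011.

\bibitem[Chen et al.(2026)]{ccly26}
E.~Chen, J.~Chai, X.~Liu, and Y.~Yan.
Transfer denoising of low-rank plus sparse matrices under ambient and rank
growth. arXiv:2601.21873, 2026.

\bibitem[Cohen et al.(2015)]{clm15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation. \emph{ITCS}, 2015.

\bibitem[Cohen-Addad et al.(2024)]{cfg24}
V.~Cohen-Addad, C.~Fan, S.~Ghoshal, E.~Lee, A.~de Mesmay, A.~Newman, and
T.~C. Wang. A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs
over reals. \emph{SODA}, 2024.

\bibitem[Dvir and Liu(2020)]{dl20}
Z.~Dvir and A.~Liu. Fourier and circulant matrices are not rigid.
\emph{Theory of Computing}, 2020.

\bibitem[Fazel et al.(2003)]{fhb03}
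M.~Fazel, H.~Hindi, and S.~Boyd.
Log-det heuristic for matrix rank minimization with applications to Hankel
and Euclidean distance matrices. \emph{American Control Conference}, 2003.

\bibitem[Forster(2002)]{forster02}
J.~Forster. A linear lower bound on the unbounded error probabilistic
communication complexity. \emph{Journal of Computer and System Sciences},
2002.

\bibitem[Gillis and Vavasis(2018)]{gv18}
N.~Gillis and S.~A. Vavasis.
On the complexity of robust PCA and $\ell_1$-norm low-rank matrix
approximation. \emph{Mathematics of Operations Research}, 2018.

\bibitem[Hardt and Moitra(2013)]{hm13}
M.~Hardt and A.~Moitra.
Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.

\bibitem[Hsu et al.(2011)]{hkz11}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Robust matrix decomposition with sparse corruptions.
\emph{IEEE Transactions on Information Theory}, 2011.

\bibitem[Kelner et al.(2023)]{kll23}
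J.~Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian.
Matrix completion in almost-verification time. \emph{FOCS}, 2023.

\bibitem[Musco et al.(2021)]{mmw21}
C.~Musco, C.~Musco, and D.~P. Woodruff.
Simple heuristics yield provable algorithms for masked low-rank
approximation. \emph{ITCS}, 2021. arXiv:1904.09841.

\bibitem[Netrapalli et al.(2014)]{nns14}
P.~Netrapalli, U.~N. Niranjan, S.~Sanghavi, A.~Anandkumar, and P.~Jain.
Non-convex robust PCA. \emph{NeurIPS}, 2014.

\bibitem[Razenshteyn et al.(2016)]{rsw16}
I.~Razenshteyn, Z.~Song, and D.~P. Woodruff.
Weighted low rank approximations with provable guarantees. \emph{STOC}, 2016.

\bibitem[Schrijver(2003)]{schrijver03}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[Song et al.(2017)]{swz17}
Z.~Song, D.~P. Woodruff, and P.~Zhong.
Low rank approximation with entrywise $\ell_1$-norm error. \emph{STOC}, 2017.

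\bibitem[Tanner et al.(2019)]{ttv19}
J.~Tanner, A.~Thompson, and S.~Vary.
Matrix rigidity and the ill-posedness of robust PCA and matrix completion.
\emph{SIAM Journal on Mathematics of Data Science}, 2019.

\bibitem[Valiant(1977)]{valiant77}
L.~G. Valiant. Graph-theoretic arguments in low-level complexity.
\emph{MFCS}, 1977.

\bibitem[Woodruff and Yasuda(2024)]{wy24}
D.~P. Woodruff and T.~Yasuda.
Reweighted solutions for weighted low rank approximation.
\emph{ICML}, 2024. arXiv:2406.02431.

\end{thebibliography}

\appendix

\section{Termination of the Algorithm}\label{app:termination}

\begin{lemma}[Descent]\label{lem:termination}
Algorithm~\ref{alg:descent} makes at most
\[
12\gamma^{-1}\max\{t,u\}\min\{n,d\}\bigl(1+\log_+(\|A\|_F^2/\lambda)\bigr)
\]
updates.
\end{lemma}

\begin{proof}
The function $\phi$ is concave and continuously differentiable. For positive
semidefinite $C,C'$, Klein's inequality states that
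\[
\tr\phi(C')\le\tr\phi(C)+\tr\bigl(\phi'(C)(C'-C)\bigr).
\]
It follows by summing the scalar tangent inequality over pairs of
eigenvalues, weighted by the squared inner products of their eigenvectors.
Take $C=YY^\top$ and put
$N=\phi'(C)=I_n-UU^\top+U\Sigma^{-2}U^\top$. Then $0\preceq N\preceq I_n$,
$NY=G$, and $Y^\top NY=VV^\top+R^\top R$. This has two consequences.

First, for every matrix $T$,
\begin{equation}\label{eq:smooth}
F(Y+T)\le F(Y)+2\langle G,T\rangle+\|T\|_F^2
=F(Y)+\|G+T\|_F^2-\|G\|_F^2.
\end{equation}
Second, multiplying column $j$ of $Y$ by $\sqrt c$ changes $F$ by at most
$(c-1)(Y^\top NY)_{jj}$, which is $c-1$ times its load. By transposition, the
same holds for rows.

Consider the nonnegative potential
\[
\Phi=F(Y)+\frac5{12}\Bigl(\alpha\sum_i\log_2\frac1{a_i}
+\beta\sum_j\log_2\frac1{b_j}\Bigr).
\]
Halving the weight of a heavy row changes $\Phi$ by at most
$-\alpha/2+5\alpha/12=-\alpha/12$. Doubling the weight of a light row changes
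it by at most $\alpha/3-5\alpha/12=-\alpha/12$. Column updates change it by
at most $-\beta/12$. A support update adds $T=M-M_{\Omega'}-G$ to $Y$, so it
decreases $\Phi$ by more than one, by \eqref{eq:smooth}. Initially
$\Phi\le\min\{n,d\}(1+\log_+(\|A\|_F^2/\lambda))$, which proves the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We use two elementary facts. The first is
\begin{equation}\label{eq:duality}
|\langle B,D\rangle|\le\|B\|_2\|D\|_*\le\|B\|_2\sqrt{\rank D}\,\|D\|_F.
\end{equation}
For the second, suppose $B$ has at most $m$ nonzero entries per row.
Cauchy--Schwarz gives $\|Bv\|_2^2\le m\sum_{i,j}B_{ij}^2v_j^2$, and hence
\begin{equation}\label{eq:sparse-norm}
\|B\|_2^2\le m\max_j\|B_{:,j}\|_2^2.
\end{equation}

\subsection{Separation and support exchange}

\begin{lemma}[Separation after adding $k$ directions]\label{lem:separation}
Let $V\in\R^{d\times r}$ have orthonormal columns and satisfy
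$\|V_{j,:}\|_2^2\le\beta$ for all $j$. Let $\mathcal W$ be a subspace of
dimension at most $r+k$, with $k\ge0$, that contains the columns of $V$. For
every $J_0\subseteq[d]$ there is $J_1\supseteq J_0$ with
$\beta|J_1|\le k+2\beta|J_0|$ such that
\[
\sum_{j\in T\setminus J_1}w_j^2\le\sum_{j\notin T\cup J_0}w_j^2
\qquad\text{whenever }w\in\mathcal W\text{ and }|T|\le\frac1{4\beta}.
\]
\end{lemma}

\begin{proof}
If $\mathcal W=\{0\}$, take $J_1=J_0$. Otherwise extend $V$ to an orthonormal
basis $W$ of $\mathcal W$, with rows $W_j^\top$. For $\eta>0$ put
$Q=\eta\,\mathrm{Id}+\sum_j\psi_jW_jW_j^\top$, and minimize
\[
\log\det Q-2\beta\sum_{j\notin J_0}\log\psi_j
\]
over $\psi_j\in(0,1]$ for $j\notin J_0$, with $\psi_j=0$ on $J_0$. A
minimizer exists because the first term is bounded below and the second
diverges when a free weight tends to zero.

At the minimizer, let $\tau_j=\psi_jW_j^\top Q^{-1}W_j$ and
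$J_1=\{j:\psi_j<1\}$. The derivative of the objective in $\log\psi_j$ is
$\tau_j-2\beta$. Therefore $\tau_j\le2\beta$ for all $j$, with equality on
$J_1\setminus J_0$. Also $\sum_j\tau_j\le r+k$. Since
$Q\preceq(1+\eta)\mathrm{Id}$,
\[
\sum_{j\notin J_1}\tau_j
\ge\frac1{1+\eta}\sum_{j\notin J_1}\|V_{j,:}\|_2^2
\ge r-\beta|J_1|-\eta r.
\]
Subtracting gives $2\beta(|J_1|-|J_0|)\le k+\beta|J_1|+\eta r$, that is,
\[
\beta|J_1|\le k+2\beta|J_0|+\eta r.
\]
For $w=Wv$, Cauchy--Schwarz in the inner product defined by $Q$ gives
\[
\psi_jw_j^2\le\tau_j\,v^\top Qv
\le2\beta\Bigl(\eta\|w\|_2^2+\sum_l\psi_lw_l^2\Bigr).
\]

Let $\eta\to0$ along a sequence on which $J_1$ is constant and $\psi$
converges. This proves the bound on $|J_1|$. The limiting weights lie in
$[0,1]$, vanish on $J_0$, equal one outside $J_1$, and satisfy
$\psi_jw_j^2\le2\beta\sum_l\psi_lw_l^2$. Summing over $j\in T$ and using
$2\beta|T|\le1/2$ gives
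$\sum_{j\in T}\psi_jw_j^2\le\sum_{j\notin T}\psi_jw_j^2$, which implies the
claim.
\end{proof}

For an array $w$ indexed by positions, write
$w(\Omega)=\sum_{e\in\Omega}w_e$.

\begin{lemma}[Support exchange]\label{lem:exchange}
Let $w\ge0$, and let $\hO\in\cF$ satisfy
$w(\hO)\ge\max_{\Omega\in\cF}w(\Omega)-1$. Suppose that the restriction of
$w$ to $\hO^c$ has row sums at most $\alpha$ and column sums at most $\beta$.
For $\Omega_0\in\cF$, put $\Omega_+=\hO\setminus\Omega_0$ and
$\Omega_-=\Omega_0\setminus\hO$. There are arrays $y,y'\ge0$ supported on
$\Omega_+$ such that:
\begin{itemize}
\item[(i)] $y+y'\le w$ entrywise, and $(y+y')(\Omega_+)\ge w(\Omega_-)-1$;
\item[(ii)] $y$ has row sums at most $\alpha$, and $y'$ has column sums at
most $\beta$;
\item[(iii)] if $\Omega_0$ uses at most half of every row and column budget,
then $y+y'$ has row sums at most $3\alpha$ and column sums at most $3\beta$.
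\end{itemize}
\end{lemma}

\begin{proof}
The constraint matrix of bipartite degree-constrained matching is totally
unimodular. Linear programming duality therefore gives prices $p_i,q_j\ge0$
such that, with $\pi_{ij}=p_i+q_j$,
\[
\max_{\Omega\in\cF}w(\Omega)=t\sum_ip_i+u\sum_jq_j+\sum_e(w_e-\pi_e)_+.
\]
Let $s_i$ and $s'_j$ be the unused budgets of $\hO$ in row $i$ and column
$j$. Subtracting $w(\hO)$ gives
\begin{equation}\label{eq:slack}
\sum_is_ip_i+\sum_js'_jq_j+\sum_{e\notin\hO}(w_e-\pi_e)_+
+\sum_{e\in\hO}(\pi_e-w_e)_+\le1.
\end{equation}

For $e=(i,j)\in\Omega_-$, write $\min\{w_e,\pi_e\}=x_e+x'_e$ with
$0\le x_e\le p_i$ and $0\le x'_e\le q_j$. Relative to $w(\Omega_-)$, this
loses at most the third sum in \eqref{eq:slack}.

Let $\xi_i\le\alpha$ be the sum of $x$ over row $i$. Let $N_i$ equal $t$
minus the number of positions of $\hO\cap\Omega_0$ in that row. The row
contains at most $N_i$ positions of $\Omega_-$ and exactly $N_i-s_i$
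positions of $\Omega_+$. Rows with $N_i=0$ can thus be ignored. In every
other row, set $y_e=\xi_i/N_i\le p_i$ on the positions of $\Omega_+$. The row
sum of $y$ then lies between $\xi_i-s_ip_i$ and $\xi_i$. Define $y'$ from
$x'$ in the same way along columns. These transfers lose at most the first
two sums in \eqref{eq:slack}.

Now $y_e+y'_e\le\pi_e$. Wherever this sum exceeds $w_e$, scale both terms
down until it equals $w_e$. This loses at most the fourth sum in
\eqref{eq:slack}. We have proved (i) and (ii).

Under the hypothesis of (iii), $N_i\ge t/2$. Hence $y_e\le2\alpha/t$, and $y$
has column sums at most $2\alpha u/t=2\beta$. Similarly, $y'$ has row sums at
most $2\beta t/u=2\alpha$. Together with (ii), this proves (iii).
\end{proof}

\subsection{The inequality at a stopping point}

\begin{lemma}[Comparison in the weighted scale]\label{lem:key}
Let $X,Y,\hO,H,R,G,M,r$ take their values when Algorithm~\ref{alg:descent}
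stops. Let $f=(L,\Omega_0,I_0,J_0)$ be admissible and let
$\kappa\ge\max\{1,\size(f)\}$. There is $J_1\supseteq J_0$ with
$\beta|J_1|\le\kappa$ such that
\[
\|R\|_F^2+\frac r{64}+\frac18\|(H-L)_{I_0^c\times J_1^c}\|_F^2
\le\err_X(f)+35\kappa.
\]
\end{lemma}

\begin{proof}
\textbf{Stopping conditions.}
No line is heavy. Hence the rows of $U$ and $R$ have squared norms at most
$\alpha$, while the rows of $V$ and the columns of $R$ have squared norms at
most $\beta$. The rows and columns of $G$ obey the same bounds as those of
$R$, because $GG^\top\preceq RR^\top+UU^\top$ and
$G^\top G\preceq R^\top R+VV^\top$.

The support update was rejected, and $M=G$ outside $\hO$. Therefore
\[
\|G_{\hO}\|_F^2+\|M_{\hO^c}\|_F^2=\|G\|_F^2
\le\min_{\Omega\in\cF}\|M_{\Omega^c}\|_F^2+1.
\]
It follows that $\|G_{\hO}\|_F^2\le1$, and that Lemma~\ref{lem:exchange}
applies with $w_e=M_e^2$.

Let $\Omega_\pm$ be as in that lemma, and set
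\[
\Omega=\hO\cup\Omega_0,\quad K=I_0^c\times J_0^c,\quad
D=(H-L)_K,\quad z=\|D_{\Omega^c}\|_F,\quad P=G-R.
\]
Write $k_0=\rank L$. The set $\Omega$ has at most $2t$ positions per row and
$2u$ per column. By \eqref{eq:sparse-norm} and $P=U\Sigma^{-1}V^\top$,
\begin{equation}\label{eq:small}
\|R_\Omega\|_2\le\sqrt{2\gamma},\qquad\|P\|_*\le r.
\end{equation}

\textbf{Step 1: separation outside a small rectangle.}
Apply Lemma~\ref{lem:separation} to $V$, the set $J_0$, and the sum of the
row spaces of $H$ and $L$. It gives $J_1\supseteq J_0$ with
$\beta|J_1|\le k_0+2\gamma|J_0|/t\le\kappa$. Since $2t\le1/(4\beta)$, we may
apply its conclusion to each row $i\notin I_0$ of $H-L$, with
$T=\{j:(i,j)\in\Omega\}$. Summing over these rows gives
\[
\|D_{\Omega\cap([n]\times J_1^c)}\|_F^2\le z^2.
\]
The transposed argument gives $I_1\supseteq I_0$ with $\alpha|I_1|\le\kappa$
and $\|D_{\Omega\cap(I_1^c\times[d])}\|_F^2\le z^2$. Define
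\[
D_1=D_{[n]\times J_1^c},\qquad D_2=D_{I_1^c\times J_1}.
\]
Then $D=D_1+D_2$ outside $I_1\times J_1$, and
\begin{equation}\label{eq:D12}
\|D_l\|_F^2\le2z^2,\qquad\rank D_l\le r+\kappa\qquad(l=1,2).
\end{equation}

\textbf{Step 2: excess rank forces error.}
Let $U'$ be $U$ with the rows in $I_0$ set to zero, and let $V'$ be $V$ with
the rows in $J_1$ set to zero. Then
\begin{equation}\label{eq:D1}
D_1=U'\Sigma V'^\top-L_{I_0^c\times J_1^c}.
\end{equation}
The singular values of $U'$ are at most one, and
$\sum_{l\le r}(1-\sigma_l(U')^2)\le\alpha|I_0|\le\kappa$. So at most
$2\kappa$ of them are below $1/\sqrt2$. The same holds for $V'$. Raising
these singular values to $1/\sqrt2$ changes each factor by a matrix of rank
at most $2\kappa$. Thus $D_1$ differs by rank at most $5\kappa$ from a matrix
with $r$ singular values at least $1/2$. The Eckart--Young theorem gives
$\|D_1\|_F^2\ge(r-5\kappa)/4$. By \eqref{eq:D12},
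\begin{equation}\label{eq:rank}
r\le8z^2+5\kappa.
\end{equation}

\textbf{Step 3: entries flagged by neither fit.}
Let $\Pi$ be the orthogonal projector onto the sum of the column spaces of
$U'$ and $L_{I_0^c\times J_1^c}$. Its rank is at most $r+k_0$, and
$\Pi D_1=D_1$ by \eqref{eq:D1}. Using $R=(I_n-UU^\top)R$ and $\|R\|_2\le1$,
\[
\begin{aligned}
\|\Pi R\|_F^2&\le\|\Pi(I_n-UU^\top)\|_F^2
=\rank\Pi-r+\|(I_n-\Pi)U\|_F^2\\
&\le k_0+\|U-U'\|_F^2\le k_0+\alpha|I_0|\le\kappa.
\end{aligned}
\]
Hence $|\langle R,D_1\rangle|\le\sqrt{2\kappa}\,z$. Next,
\eqref{eq:duality}, \eqref{eq:small} and \eqref{eq:D12} give
$|\langle R_\Omega,D_1\rangle|\le2\sqrt{\gamma(r+\kappa)}\,z$. The columns in
$J_1$ contribute at most $\sqrt{\beta|J_1|}\,z\le\sqrt\kappa\,z$ to
$|\langle R,D_{\Omega^c}\rangle|$. On the other columns,
$D_{\Omega^c}=D_1-(D_1)_\Omega$. Altogether,
\[
2|\langle R,D_{\Omega^c}\rangle|
\le\bigl(5\sqrt\kappa+4\sqrt{\gamma(r+\kappa)}\bigr)z.
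\]
We also have $\|R_{K^c}\|_F^2\le\alpha|I_0|+\beta|J_0|\le\kappa$. Expanding
$G_\Omega=R_\Omega+P_\Omega$ and using \eqref{eq:small},
\[
\|R_\Omega\|_F^2\le\|G_\Omega\|_F^2-2\langle R_\Omega,P\rangle
\le\|G_{\Omega_-}\|_F^2+1+3\sqrt\gamma\,r.
\]
On $K\setminus\Omega$ we have $X-L=R+D$. Since $\kappa\ge1$, these bounds
yield
\begin{equation}\label{eq:unflagged}
\begin{aligned}
\|(X-L)_{K\setminus\Omega}\|_F^2
\ge{}&\|R\|_F^2-\|G_{\Omega_-}\|_F^2+z^2-2\kappa-3\sqrt\gamma\,r\\
&-\bigl(5\sqrt\kappa+4\sqrt{\gamma(r+\kappa)}\bigr)z.
\end{aligned}
\end{equation}

\textbf{Step 4: entries flagged only by the algorithm.}
Take $y,y'$ from Lemma~\ref{lem:exchange}, and put
$\Omega_\star=(\Omega_+\cap K)\setminus(I_1\times J_1)$. We claim that
\begin{equation}\label{eq:lost}
(y+y')(\Omega_+\setminus\Omega_\star)\le6\kappa.
\end{equation}
If $f$ is of type (a), then $K$ is the whole matrix and the omitted positions
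lie in $I_1\times J_1$. By part (ii) of the lemma, their $y$-mass is at most
$\alpha|I_1|$ and their $y'$-mass is at most $\beta|J_1|$. If $f$ is of type
(b), each omitted position lies in a row of $I_1$ or a column of $J_1$. By
part (iii), their mass is at most $3\alpha|I_1|+3\beta|J_1|$. Both cases give
\eqref{eq:lost}.

Define $B_e=\operatorname{sign}(M_e)\sqrt{y_e+y'_e}$ on $\Omega_\star$, and
$B_e=0$ elsewhere. Part (i) and \eqref{eq:lost} give
\[
B_eM_e\ge B_e^2,\qquad\|B\|_F^2\ge\|G_{\Omega_-}\|_F^2-7\kappa.
\]
Entrywise, $|B|\le\sqrt y+\sqrt{y'}$. Apply \eqref{eq:sparse-norm} to the
transpose of $\sqrt y$ and to $\sqrt{y'}$. Part (ii) then gives
\[
\|B\|_2\le\sqrt{u\alpha}+\sqrt{t\beta}=2\sqrt\gamma.
\]
On $K$ we have $X-L=M-P+D$. For $e\in\Omega_\star$, therefore,
\[
(X-L)_e^2\ge2B_e(M-P+D)_e-B_e^2\ge B_e^2+2B_e(D_1+D_2-P)_e.
\]
Sum over $\Omega_\star$ and use \eqref{eq:duality}, \eqref{eq:small} and
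\eqref{eq:D12}. Since $8\sqrt2\le12$,
\begin{equation}\label{eq:flagged}
\|(X-L)_{\Omega_\star}\|_F^2
\ge\|G_{\Omega_-}\|_F^2-7\kappa-4\sqrt\gamma\,r
-12\sqrt{\gamma(r+\kappa)}\,z.
\end{equation}

\textbf{Step 5: combination.}
The sets $K\setminus\Omega$ and $\Omega_\star$ are disjoint subsets of
$K\setminus\Omega_0$. Adding \eqref{eq:unflagged} and \eqref{eq:flagged}
cancels $\|G_{\Omega_-}\|_F^2$ and gives
\[
\err_X(f)\ge\|R\|_F^2+z^2-9\kappa-7\sqrt\gamma\,r
-\bigl(5\sqrt\kappa+16\sqrt{\gamma(r+\kappa)}\bigr)z.
\]
Apply $cz\le z^2/4+c^2$ to each of the two terms that are linear in $z$:
\[
\err_X(f)\ge\|R\|_F^2+\frac{z^2}2-(34+256\gamma)\kappa
-(7\sqrt\gamma+256\gamma)r.
\]
For $\gamma=10^{-6}$ we have $7\sqrt\gamma+256\gamma\le1/64$. By
\eqref{eq:rank}, $z^2/4\ge r/32-5\kappa/32$. Hence
\[
\err_X(f)\ge\|R\|_F^2+\frac{z^2}4+\frac r{64}-35\kappa.
\]
Finally, $D_1=(H-L)_{I_0^c\times J_1^c}$ and $z^2/4\ge\|D_1\|_F^2/8$.
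\end{proof}

\subsection{Oracle inequality and its consequences}\label{app:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Apply the scaling in \eqref{eq:weighted}, with the final weights, to the
matrix $L$. This preserves the size and admissibility of $f$. All weights are
at most one, so the scaled fit has error at most $\err(f)/\lambda$ on $X$. On
$I^c\times J^c$ the weights equal one. Lemma~\ref{lem:key} therefore gives
$J_1\supseteq J_0$ with $|J_1|\le\kappa t/\gamma$ and
\begin{equation}\label{eq:scaled}
\lambda\|R\|_F^2+\frac{\lambda r}{64}
+\frac18\bigl\|(\widehat H-L)_{(I\cup I_0)^c\times(J\cup J_1)^c}\bigr\|_F^2
\le\err(f)+35\lambda\kappa.
\end{equation}

Let $m$ be the squared norm of $R$ outside $I^c\times J^c$. On
$(I^c\times J^c)\setminus\hO$ we have $A-\widehat H=\sqrt\lambda R$, so
$\err(\widehat f)\le\lambda(\|R\|_F^2-m)$. No line is light, and
$\|U\|_F^2=\|V\|_F^2=r$. Thus $m\ge\alpha|I|/3-r$ and $m\ge\beta|J|/3-r$.
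Averaging these bounds and using $m\ge0$,
\[
m\ge\frac m{128}\ge\frac{\alpha|I|+\beta|J|}{768}-\frac r{128}.
\]
It follows that
\[
\lambda\|R\|_F^2+\frac{\lambda r}{64}
\ge\err(\widehat f)+\frac{\lambda r}{128}
+\frac{\lambda\gamma}{768}\Bigl(\frac{|I|}u+\frac{|J|}t\Bigr)
\ge\err(\widehat f)+c_0\lambda\size(\widehat f).
\]
Substituting into \eqref{eq:scaled} proves \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
If $\delta\ge\|A\|_F^2$, return the zero fit. Otherwise run
Algorithm~\ref{alg:descent} with $\lambda=2^{-j}\|A\|_F^2$ for $j=0,1,\dots$,
ending at the first value that is at most $\delta/(35k)$. Among the outputs
of size at most $C_1k/\varepsilon$, return one of least error.
Lemma~\ref{lem:termination} gives the running time.

Let $e_\star\le\|A\|_F^2$ be the infimum in the statement, and put
$\lambda_\star=\max\{\varepsilon e_\star,\delta\}/(35k)$. Some value
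$\lambda$ on the grid lies in $(\lambda_\star/2,\lambda_\star]$. For that
value, take $\kappa=k$ in \eqref{eq:oracle}, drop the third term, and pass to
the infimum over $f$. This gives
\[
\err(\widehat f)\le(1+\varepsilon)e_\star+\delta,\qquad
c_0\size(\widehat f)\le\frac{e_\star}\lambda+35k\le\frac{105k}\varepsilon.
\]
So this output is among those retained. The last assertion of the theorem
follows from \eqref{eq:convert} and $e_\star\le\OPT_{k,t}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Use the fit $(L,\operatorname{supp}S,\emptyset,\emptyset)$ and $\kappa=k$.
The right-hand side of \eqref{eq:oracle} is at most $36\sigma^2$, so
$\size(\widehat f)\le36k/c_0$. Take $I'=I$ and $J'=J\cup J_1$. The squared
error on the remaining positions is at most $288\sigma^2<(17\sigma)^2$.
\end{proof}

\section{Application to Matrix Rigidity and Other Corruption Budgets}
\label{app:rigidity}

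\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $A\in\cS_t$, return $\widehat S=A$. Otherwise $\|A\|_F\ge1$ and
$1\le k:=r_t(A)\le N:=\min\{n,d\}$. Run Algorithm~\ref{alg:descent} with
$u=t$ and $\lambda=\|A\|_F^{-2N}/(36N)$. By Theorem~\ref{thm:oracle},
\[
\size(\widehat f)\le35k/c_0,\qquad\err(\widehat f)<\|A\|_F^{-2N}.
\]
Let $r=\rank\widehat H$. Call a submatrix of $A$ \emph{clean} if it lies in
$I^c\times J^c$ and avoids $\hO$. A clean square submatrix of order $r+1$ has
least singular value at most $\err(\widehat f)^{1/2}$, and its other singular
values are at most $\|A\|_F$. Its determinant is an integer of absolute value
below one, and so it vanishes.

Starting from the empty submatrix, add one row and one column at a time for
as long as the result can be kept clean and nonsingular. This ends at a
submatrix $A[I_\star,J_\star]$ of order at most $r$. Set
\[
L_\star=A[:,J_\star]\,A[I_\star,J_\star]^{-1}A[I_\star,:],
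\]
with $L_\star=0$ if the submatrix is empty. Add to $J$ every column that
meets $\hO$ in a row of $I_\star$. Add to $I$ every row that meets $\hO$ in a
column of $J_\star$. At most $2rt$ lines are added.

Consider $(i,j)\notin\hO$ outside the enlarged exceptional lines. If
$i\in I_\star$ or $j\in J_\star$, then $(L_\star)_{ij}=A_{ij}$ by
construction. Otherwise adjoining row $i$ and column $j$ gives a clean
submatrix, which is singular by maximality. Its Schur complement
$A_{ij}-(L_\star)_{ij}$ is therefore zero. We have a rational fit with zero
error and size at most $3\size(\widehat f)$. Now apply \eqref{eq:convert}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budgets}]
We may assume $k\le\min\{n,d\}$, $t\le d$ and $s\le nd$.

\textbf{Row budgets.}
Put $C_2=12C_1$. We process the rows in stages. Suppose that $m\ge C_2k$ rows
remain, and let $u_0=\lfloor m/(C_2k)\rfloor\ge m/(2C_2k)$. On these rows,
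use row budget $C_2t$ and column budget $2u_0$.

Restrict any feasible pair $(L,S)$ to the remaining rows. At most
$mt/u_0\le2C_2kt$ columns contain more than $u_0$ nonzero entries of $S$.
Declare these columns exceptional and remove them from the support of $S$.
This gives an admissible fit of type (b) and size at most $3k$.
Theorem~\ref{thm:relative}, with $3k$ in place of $k$ and $\varepsilon=1$,
finds a fit of size at most $3C_1k$ and error at most
$2\OPT+\delta/\log_2(2n)$. Its exceptional rows satisfy
\[
|I|\le2u_0\cdot3C_1k\le m/2.
\]
Fix the decomposition on the rows outside $I$ as in \eqref{eq:convert}. It has
rank at most $\rank\widehat H+|J|\le3C_1C_2kt$ and at most $C_2t$ edits per
row. Continue with the rows in $I$. When fewer than $C_2k$ rows remain, copy
them into $\widehat L$. There are at most $\log_2(2n)$ stages, and summing
their ranks and errors proves (i).

\textbf{Total budgets.}
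If $s\le k$, every feasible $L+S$ has rank at most $2k$, so a truncated SVD
suffices. Otherwise let $t_0=\lceil\sqrt{s/k}\rceil$, so that
$s\le kt_0^2\le4s$, and use the budgets $t=u=2t_0$.

Put $\sigma^2=\OPT+\delta$, and fix a feasible pair $(L,S)$ with error at
most $\sigma^2$. Let $I_0,J_0$ be the rows and columns with more than $t_0$
nonzero entries of $S$. Each set has at most $kt_0$ elements. Declaring these
lines exceptional, and removing them from the support of $S$, gives an
admissible fit of type (b) and size at most $2k$. For
$\lambda\in[\sigma^2/(2k),\sigma^2/k]$ and $\kappa=2k$, the right-hand side
of \eqref{eq:oracle} is at most $71\sigma^2$. Hence
\[
\err(\widehat f)\le71\sigma^2,\qquad
\size(\widehat f)\le142k/c_0,\qquad |J_1|\le4kt_0/\gamma.
\]
The number of positions of $\hO$ that lie in $\operatorname{supp}S$, in a row
of $I_0$, or in a column of $J_1$ is at most
\[
s+2t_0(|I_0|+|J_1|)\le s':=41s/\gamma.
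\]
On the other positions of $\hO\cap(I^c\times J^c)$, we have
$A-\widehat H=(A-L-S)+(L-\widehat H)$. By \eqref{eq:oracle}, the sum of
squares of these entries is at most $2\sigma^2+16\cdot71\sigma^2$.
Consequently, keeping only the (at most) $s'$ positions of
$\hO\cap(I^c\times J^c)$ with the largest values of $|A-\widehat H|$ adds
$O(\sigma^2)$ to the error.

The value of $\sigma$ is unknown, so run this procedure for every power of
two $\lambda$ in $[\delta/(2k),(\|A\|_F^2+\delta)/k]$. Discard outputs of
size above $142k/c_0$, and return the remaining fit of least error after
pruning. By \eqref{eq:convert}, its decomposition has rank
$O(kt_0)=O(\sqrt{ks})$. This proves (ii).
\end{proof}

\end{document}
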